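# Temporal Properties of Conditional Independence via Common Ancestors

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional independencies (CIs) that hold in a dynamic Bayesian network (DBN) can change from one time slice to the next. Aghamov et al. (2025) showed that checking the evolution of structural CIs against linear temporal logic (LTL) or non-deterministic Büchi automata (NBAs) is in PSPACE, is NP- and coNP-hard, and takes polynomial time for restricted templates. We give a short, self-contained proof of this theorem. Both upper bounds follow from a one-line monotone recurrence for the relation "having a common ancestor". Both lower bounds follow from a direct encoding of 3SAT that needs no conditioning. We also obtain their Skolem-hardness result for stochastic CIs from an explicit formula.

## 1 Introduction

A Bayesian network describes a joint distribution by means of a directed acyclic graph (DAG). The criterion of d-separation identifies the CIs that this graph enforces (Pearl 1988; Geiger, Verma, and Pearl 1990). A DBN extends the graph by one slice of variables per time step, according to a fixed template (Murphy 2002). Recording which of finitely many CI statements hold in each slice yields an infinite word, the *trace*.

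Aghamov et al. (2025) introduced the problem of checking this trace against a temporal specification and proved the complexity bounds above. We reprove them by following a single object through time: the set of pairs of current variables that have a common ancestor.

**Example 1.1.** Take variables $X,Y,W$. The initial slice has only the edge $X\to Y$, and the edges from each slice to the next are $X\to X$, $Y\to W$ and $W\to Y$. The only pair of distinct variables with a common ancestor is $\{X,Y\}$ at even times and $\{X,W\}$ at odd times, so the trace oscillates. If we repeat the edge $X\to Y$ inside every slice, the set of such pairs grows instead, and it contains all three pairs from time $1$ on.

### 1.1 Contributions

1. In Sec. 4, we prove the main result of Aghamov et al. (2025) in full. The common-ancestor relation at time $t$ determines its own successor and all structural CIs at time $t+1$. There are exponentially many such relations, which gives the PSPACE bound. For restricted templates the relation can only grow, which gives the polynomial bound. Hardness holds already for the property that two given variables are eventually independent.
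2. In Sec. 5, we reprove their Skolem-hardness lemma with the same number of variables, by writing down the distribution of every slice.

Beyond elementary facts, we use three classical results:

- 3SAT is NP-complete (Cook 1971).
- Reachability in a directed graph with $N$ vertices is decidable in space $O(\log^2N)$ (Savitch 1970).
- The $k$-th prime is $O(k\log k)$ (Chebyshev).

### 1.2 Related Work

The only earlier proof that we know is that of Aghamov et al. (2025), and we owe to it the idea of summarizing the past by connections without colliders. That proof builds a transition system whose states are Bayesian network templates with auxiliary variables. Restricted templates are handled there by a separate pumping argument. Hardness is obtained from the intersection problem for unary automata through a chain of colliders. Sec. 6 compares the two proofs.

Several of our ingredients adapt known ideas. Lem. 4.4 is a variant of standard descriptions of d-separation by walks (Shachter 1998) and by deleting the edges that leave the conditioning set (Darwiche 2009, Thm. 4.1). Gerhardus et al. (2023) reduce separation in time series graphs with an infinite past to a search for common ancestors, which they solve using linear Diophantine equations. Our recurrence is a Boolean analogue of the covariance recursion of a vector autoregressive process; see Recke et al. (2026) for its description in terms of common ancestors. Model checking an ultimately periodic word is well understood (Markey and Schnoebelen 2003). The encoding of clauses by cycles is due to Stockmeyer and Meyer (1973).

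Embedding a linear system in a Markov chain as a small perturbation goes back to Turakainen (1969). It was developed for recurrence sequences by Akshay et al. (2015), Vahanwala (2023) and Aghamov et al. (2024), and Sec. 5 uses the same idea.

## 2 Preliminaries

**d-separation.** Every node of a DAG counts as its own ancestor and descendant. A *walk* may traverse edges in either direction and may repeat nodes. An inner position of a walk is a *collider* if both adjacent edges of the walk point to it.

**Definition 2.1.** Let $\mathbf X,\mathbf Y,\mathbf Z$ be pairwise disjoint sets of nodes of a DAG. A walk from $\mathbf X$ to $\mathbf Y$ is a *d-path* given $\mathbf Z$ if

1. every inner node that is not a collider lies outside $\mathbf Z$, and
2. every collider has a descendant in $\mathbf Z$.

We write $(\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z)$ if there is no d-path, and omit $\mathbf Z$ when it is empty.

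The endpoints lie outside $\mathbf Z$, so condition 1 says exactly that no edge of the walk leaves a node of $\mathbf Z$.[^1]

[^1]: Like Aghamov et al. (2025), we do not require the nodes of a d-path to be distinct. Requiring it would change nothing. If a node occurs twice, cut out the closed walk between its occurrences. Only condition 2 at the splice needs checking. If the splice is a collider, follow the removed part for as long as its edges point forward. By acyclicity, this stops at a collider of the old walk, so the spliced node has a descendant in $\mathbf Z$.

**Dynamic Bayesian networks.** A *DBN-template* consists of a set $\mathbf V$ of $n$ variables and three relations on $\mathbf V$: the initial edges $I$, the intra-slice edges $D$, and the inter-slice edges $C$. The relations $I$ and $D$ are acyclic. The *unfolding* $G_t$ has nodes $U^i$ for $U\in\mathbf V$ and $0\le i\le t$, and the following edges:

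- $U^0\to W^0$ for $(U,W)\in I$;
- $U^i\to W^i$ for $(U,W)\in D$ and $1\le i\le t$;
- $U^{i-1}\to W^i$ for $(U,W)\in C$ and $1\le i\le t$.

The template is *restricted* if $I\subseteq D$. A *DBN* additionally specifies the distribution of each variable given its parents, once for slice $0$ and once for all later slices.

## 3 Specification Formalisms

The *structural CI proposition* $(\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z)$, for pairwise disjoint $\mathbf X,\mathbf Y,\mathbf Z\subseteq\mathbf V$, holds at time $t$ if $(\mathbf X^t\perp\!\!\!\perp\mathbf Y^t\mid\mathbf Z^t)$ holds in $G_t$. In a DBN, the *stochastic* proposition $(X\perp Y)$ holds at time $t$ if the random variables $X^t$ and $Y^t$ are independent.

**Traces.** For a finite set $A$ of structural propositions, the *trace* $\tau\in(2^A)^\omega$ has as its letter $\tau(t)$ the set of propositions that hold at time $t$. We write $\tau[t:\infty]$ for its suffix from position $t$.

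**LTL and NBAs.** We use the standard notions (Baier and Katoen 2008). LTL formulas are built from $A$ using $\neg$, $\wedge$, $\bigcirc$ (next) and $\mathsf U$ (until). A word $\tau$ satisfies $\varphi_1\mathsf U\varphi_2$ if, for some $j$, the suffix $\tau[j:\infty]$ satisfies $\varphi_2$ and all earlier suffixes satisfy $\varphi_1$. The derived operators $\Diamond$ and $\Box$ mean "eventually" and "always". An NBA accepts a word if some run on it visits an accepting state infinitely often.

The *structural LTL and NBA model-checking problems* take as input a template, the set $A$, and a formula or an automaton, respectively. They ask whether the trace meets this specification.

## 4 Structural Conditional Independence

This section proves the following theorem.

**Main result 4.1** (Aghamov et al. 2025). *Structural model checking of DBN-templates, against LTL formulas as well as against NBAs, is NP-hard, coNP-hard, and in PSPACE. On restricted templates, both problems can be solved in polynomial time.*

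For the upper bounds, we will find two equal suffixes of the trace and apply the following folklore lemma.

**Lemma 4.2.** *Suppose we are given integers $m<N$ with $\tau[m:\infty]=\tau[N:\infty]$, and an oracle for the letters $\tau(0),\dots,\tau(N-1)$. An LTL formula or NBA of size $M$ can be checked on $\tau$*

*(a) in time polynomial in $M$ and $N$, and also*

*(b) in space polynomial in $M$ and $\log N$.*

*Proof.* Put $s(i)=i+1$ for $i<N-1$, and $s(N-1)=m$. Then $\tau[i+j:\infty]=\tau[s^j(i):\infty]$ for all $i<N$ and all $j$.

Every point of the orbit of $i$ is reached with some $j<N$, so witnesses for $\mathsf U$ can be taken below $N$. The semantic clauses of LTL thus evaluate a formula at position $i$ by a scan over its immediate subformulas at $i,s(i),\dots,s^N(i)$. Tabulating the results gives (a). Recomputing them recursively, with depth at most $M$ and $O(\log N+\log M)$ bits per level, gives (b).

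For an NBA, draw an edge $(q,i)\to(q',s(i))$ whenever $q'$ is a successor of $q$ on the letter $\tau(i)$. The NBA accepts iff some $(q,i)$ with $q$ accepting lies on a cycle and is reachable from some $(q_0,0)$ with $q_0$ initial. Graph search gives (a), and Savitch's theorem gives (b). ∎

For the lower bounds, we let time run through all truth assignments of a formula.

**Lemma 4.3.** *Deciding $\Diamond(X\perp\!\!\!\perp Y)$ is NP-hard. Consequently, both structural model-checking problems are NP-hard and coNP-hard.*

*Proof.* Let $\psi$ be a 3CNF formula over $x_1,\dots,x_k$, and let $p_i$ be the $i$-th prime. Read $t\in\mathbb N$ as the assignment that makes $x_i$ true iff $p_i\mid t$. Every assignment arises from a product of primes in this way. For a clause $c$, let $d_c\le p_k^3$ be the product of the primes of its variables. Whether $t$ falsifies $c$ depends only on $t\bmod d_c$.

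Take variables $X$, $Y$, and $W_{c,r}$ for all clauses $c$ and residues $r$ modulo $d_c$. The edges are:

- $X\to W_{c,0}$ in the initial slice only;
- $X\to X$ and $W_{c,r}\to W_{c,r+1}$ from each slice to the next;
- $W_{c,r}\to Y$ inside every slice, whenever $r$ falsifies $c$.

This template can be built in polynomial time.

With $\mathbf Z=\emptyset$, a d-path is a walk without colliders, and one exists iff its endpoints have a common ancestor. The ancestors of $X^t$ form the chain $X^0\to\dots\to X^t$. So $(X\perp\!\!\!\perp Y)$ fails at time $t$ iff $Y^t$ descends from $X^0$. Now $W^t_{c,r}$ descends from $X^0$ iff $r\equiv t\pmod{d_c}$. Hence $Y^t$ descends from $X^0$ iff $t$ falsifies some clause.

It follows that $\Diamond(X\perp\!\!\!\perp Y)$ holds iff $\psi$ is satisfiable, and $\Box\neg(X\perp\!\!\!\perp Y)$ holds iff it is not. Each of these properties is recognized by a fixed NBA with at most two states. ∎

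### 4.1 DBN traces through common ancestors

For a set of edges $E$, let $E_{\mathbf Z}$ be $E$ without the edges that leave a node of $\mathbf Z$. We use the same notation for graphs. Our first step expresses d-separation through common ancestors.

**Lemma 4.4.** *A DAG $G$ has a d-path from $\mathbf X$ to $\mathbf Y$ given $\mathbf Z$ iff there are nodes*

$$U_0\in\mathbf X,\qquad U_1,\dots,U_{k-1}\in\mathbf Z,\qquad U_k\in\mathbf Y\qquad(k\ge1)$$

*such that any two consecutive ones have a common ancestor in $G_{\mathbf Z}$.*

*Proof.* A d-path lies in $G_{\mathbf Z}$. List its start, its colliders in order, and its end. Between consecutive entries the walk has no collider, so it first goes against the edges and then along them. Consecutive entries therefore have a common ancestor in $G_{\mathbf Z}$. Replace each collider by the first node of $\mathbf Z$ on a directed path from it to $\mathbf Z$. This node is a descendant of the collider in $G_{\mathbf Z}$, so the common ancestors are retained.

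Conversely, walk in $G_{\mathbf Z}$ from each $U_i$ up to the common ancestor and down to $U_{i+1}$. The resulting walk uses no edge leaving $\mathbf Z$. Its colliders can only occur at $U_1,\dots,U_{k-1}\in\mathbf Z$, so it is a d-path. ∎

For a template and $\mathbf Z\subseteq\mathbf V$, define

$$R_t^{\mathbf Z}=\{(U,W):U^t\text{ and }W^t\text{ have a common ancestor in }(G_t)_{\mathbf Z^t}\},\qquad R_t=R_t^{\emptyset}.$$

By Lem. 4.4, $(\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z)$ fails at time $t$ iff the $n$-vertex graph $(\mathbf V,R_t^{\mathbf Z})$ has a path from $\mathbf X$ to $\mathbf Y$ whose inner nodes lie in $\mathbf Z$.

It remains to compute these relations. For relations $E,S$ on $\mathbf V$, let $E[S]$ be the result of moving both components of the pairs in $S$ along $E$:

$$E[S]=\{(U',W'):(U,U'),(W,W')\in E\text{ for some }(U,W)\in S\}.$$

This operation is monotone in both $E$ and $S$. We write $\mathrm{Id}$ for the identity relation on $\mathbf V$, and $E_{\mathbf Z}^*$ for the reflexive transitive closure of $E_{\mathbf Z}$.

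**Lemma 4.5.** *For all $\mathbf Z\subseteq\mathbf V$ and $t\ge0$,*

$$R_0^{\mathbf Z}=I_{\mathbf Z}^*[\mathrm{Id}],\qquad R_{t+1}^{\mathbf Z}=D_{\mathbf Z}^*\big[\mathrm{Id}\cup C[R_t]\big].\tag{1}$$

*Proof.* The first identity restates the definition. For the second, note that all edges of $G_{t+1}$ leaving $\mathbf Z^{t+1}$ lie inside slice $t+1$. Consider two directed paths that avoid these edges and lead from a common node to $U^{t+1}$ and $W^{t+1}$.

Such paths exist with the common node in slice $t+1$ iff $(U,W)\in D_{\mathbf Z}^*[\mathrm{Id}]$. If the common node lies earlier, each path consists of a path in $G_t$ ending in slice $t$, one edge of $C$, and a path along $D_{\mathbf Z}$. Two such paths exist iff $(U,W)\in D_{\mathbf Z}^*[C[R_t]]$. ∎

The right-hand side of (1) involves only the unconditioned relation $R_t$. Thus **$R_t$ determines both $R_{t+1}$ and $\tau(t+1)$, in polynomial time**. Likewise, $R_0$ and $\tau(0)$ are computable in polynomial time.

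**Theorem 4.6.** *Both structural model-checking problems are in PSPACE.*

*Proof.* We compute $R_t$ and $\tau(t)$ by iterating (1), storing only the current relation and a counter. Try $j=1,2,\dots$ and all $i<j$ until $R_i=R_j$. Each $R_t$ is reflexive and symmetric, so the search stops with $j\le2^{\binom n2}$ and uses polynomial space. From $R_i=R_j$ we get $\tau[i+1:\infty]=\tau[j+1:\infty]$, and Lem. 4.2(b) applies. ∎

### 4.2 The special case of restricted DBNs

For restricted templates, the same search ends after polynomially many steps.

**Theorem 4.7.** *The trace of a restricted template is constant from time $\binom n2+1$ on, and both structural model-checking problems can be solved in polynomial time.*

*Proof.* Since $I\subseteq D$,

$$R_0=I^*[\mathrm{Id}]\subseteq D^*[\mathrm{Id}]\subseteq R_1.$$

The map $R_t\mapsto R_{t+1}$ given by (1) is monotone, so induction yields $R_0\subseteq R_1\subseteq R_2\subseteq\cdots$. Each strict inclusion adds an unordered pair of distinct variables. Hence $R_i=R_{i+1}$ for some $i\le\binom n2$, and $\tau[i+1:\infty]=\tau[i+2:\infty]$. This index and the letters up to $\tau(i+1)$ are found in polynomial time, and Lem. 4.2(a) applies. ∎

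Lem. 4.3 and Thms. 4.6 and 4.7 together prove Main result 4.1.

## 5 Stochastic Conditional Independence

A rational linear recurrence sequence (LRS) of order $k$ is given by rational initial values $u_0,\dots,u_{k-1}$ and a recurrence $u_{t+k}=\sum_{j<k}a_ju_{t+j}$ with rational coefficients. The *Skolem problem* asks whether $u_t=0$ for some $t$. Its decidability is a long-standing question, to which a recent draft announces a positive answer (Jian and He 2026). The following reduction does not depend on that claim.

**Lemma 5.1** (Aghamov et al. 2025). *From a rational LRS of order $k$, one can compute a restricted DBN with rational probabilities and $\lceil\log_2k\rceil+2$ binary variables, among them $X$ and $Y$, such that $(X\perp Y)$ holds at time $t$ iff $u_t=0$. In particular, the Skolem problem reduces to deciding $\Diamond(X\perp Y)$.*

*Proof.* Let $K=2^{\lceil\log_2k\rceil}$, and define the vector

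$$w_t=(u_t-u_{t+1},\ \dots,\ u_{t+K-2}-u_{t+K-1},\ u_{t+K-1})\in\mathbb Q^K.$$

Its entries sum to $u_t$. It is an invertible linear image of $(u_t,\dots,u_{t+K-1})$, so we can compute a rational matrix $B$ with $w_{t+1}=Bw_t$ for all $t$. Choose a rational $\varepsilon>0$ such that all entries of $\varepsilon B$ and $\varepsilon w_0$ have absolute value below $1$.

A slice consists of the bits $X,Y$ and $\log_2K$ further bits, which encode an index $z$ of $w_t$. For a configuration $(x,y,z)$, write $\sigma=(-1)^{x+y}$, and define $\sigma'$ likewise for $(x',y',z')$. We prescribe the initial and transition probabilities

$$\mu_0(x,y,z)=\frac{1+\varepsilon\sigma w_0(z)}{4K},\qquad P(x',y',z'\mid x,y,z)=\frac{1+\varepsilon\sigma\sigma'B_{z'z}}{4K}.$$

These numbers are positive, and each distribution sums to $1$ because the signs cancel. To obtain a DBN, order the bits, and give each bit as parents the earlier bits of its slice and all bits of the preceding slice, if there is one. The chain rule supplies rational conditional probabilities, and the template is restricted.

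With $c_t=\varepsilon(\varepsilon/K)^t$, we claim that slice $t$ has the distribution

$$\mu_t(x,y,z)=\frac{1+c_t\sigma w_t(z)}{4K}.$$

This holds for $t=0$. When we multiply $\mu_t$ by $P$ and sum over $x,y,z$, the terms linear in $\sigma$ cancel, leaving

$$\frac{4K+4\varepsilon c_t\sigma'(Bw_t)(z')}{16K^2}=\frac{1+c_{t+1}\sigma'w_{t+1}(z')}{4K}.$$

This proves the claim by induction. Summing over $z$ gives

$$\Pr[X^t=x,\ Y^t=y]=\frac14+(-1)^{x+y}\,\frac{c_tu_t}{4K}.$$

Both marginals are uniform and $c_t>0$, so $X^t$ and $Y^t$ are independent iff $u_t=0$. ∎

## 6 Discussion: Comparison with the Original Proof

The table lists the steps of the proof of Aghamov et al. (2025) and what takes their place here.

| Task | Original proof | This proof |
|---|---|---|
| Summarizing the past | A network with an auxiliary variable for each pair | A relation on $\mathbf V$ |
| Successors and labels | A bound on collisions, a graph construction, and a d-separation algorithm | Lem. 4.4 and equation (1) |
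| Restricted templates | Pumping of paths | $R_0\subseteq R_1$ and monotonicity |
| Checking a specification | Automata-based LTL model checking for PSPACE, and a separate algorithm for P | One evaluation, tabulated or recomputed |
| Hardness | Unary automata intersection and a chain of colliders | 3SAT, without colliders or conditioning |
| Skolem-hardness | A cited embedding theorem and a reset construction | A closed formula |

The recurrence also shows why restricted templates are easy. The hypothesis $I\subseteq D$ is used only to obtain $R_0\subseteq R_1$. The proof of Thm. 4.7 therefore applies to every template for which $R_0$ and $R_1$ are comparable under inclusion, since a decreasing chain stabilizes equally fast. This condition can be tested in polynomial time.

## 7 Conclusion

The structural CIs of a DBN are governed by one monotone recurrence on pairs of variables. Counting its possible values gives the PSPACE bound, and counting the steps of an increasing chain gives the polynomial bound. Unconditional independence of two variables already suffices for hardness. We have not addressed the gap between the NP and coNP lower bounds and the PSPACE upper bound.

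## References

Aghamov, R.; Baier, C.; Karimov, T.; Nieuwveld, J.; Ouaknine, J.; Piribauer, J.; and Vahanwala, M. 2024. Model Checking Markov Chains as Distribution Transformers. arXiv:2406.15087.

Aghamov, R.; Baier, C.; Ouaknine, J.; Piribauer, J.; Vahanwala, M.; and Vialard, I. 2025. Temporal Properties of Conditional Independence in Dynamic Bayesian Networks. arXiv:2511.10266.

Akshay, S.; Antonopoulos, T.; Ouaknine, J.; and Worrell, J. 2015. Reachability Problems for Markov Chains. *Information Processing Letters* 115(2): 155–158.

Baier, C.; and Katoen, J.-P. 2008. *Principles of Model Checking*. MIT Press.

Cook, S. A. 1971. The Complexity of Theorem-Proving Procedures. In *STOC*, 151–158.

Darwiche, A. 2009. *Modeling and Reasoning with Bayesian Networks*. Cambridge University Press.

Geiger, D.; Verma, T.; and Pearl, J. 1990. Identifying Independence in Bayesian Networks. *Networks* 20(5): 507–534.

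Gerhardus, A.; Wahl, J.; Faltenbacher, S.; Ninad, U.; and Runge, J. 2023. Projecting Infinite Time Series Graphs to Finite Marginal Graphs Using Number Theory. arXiv:2310.05526.

Jian, W.; and He, K. 2026. Decidability of the Skolem Problem for Integer Linear Recurrence Sequences. Research draft, arXiv:2612.20482.

Markey, N.; and Schnoebelen, P. 2003. Model Checking a Path. In *CONCUR*, 251–265.

Murphy, K. P. 2002. *Dynamic Bayesian Networks: Representation, Inference and Learning*. Ph.D. thesis, University of California, Berkeley.

Pearl, J. 1988. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Recke, C. O.; Lumpp, S.; Kushnerchuk, N.; Oldekop, J.; Li, J.; Coons, J. I.; and Robeva, E. 2026. Identifiability in Graphical Discrete Lyapunov Models. arXiv:2601.21818.

Savitch, W. J. 1970. Relationships between Nondeterministic and Deterministic Tape Complexities. *Journal of Computer and System Sciences* 4(2): 177–192.

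Shachter, R. D. 1998. Bayes-Ball: The Rational Pastime. In *UAI*, 480–487.

Stockmeyer, L. J.; and Meyer, A. R. 1973. Word Problems Requiring Exponential Time. In *STOC*, 1–9.

Turakainen, P. 1969. Generalized Automata and Stochastic Languages. *Proceedings of the American Mathematical Society* 21: 303–309.

Vahanwala, M. 2023. Skolem and Positivity Completeness of Ergodic Markov Chains. arXiv:2305.04881.
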